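\documentclass[a4paper,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CF}{\mathcal{C}}
\newcommand{\LF}{L^2_{\mathbb{F}}}
\newcommand{\HS}{\mathcal{L}^2_0}

\begin{document}

\begin{frontmatter}

\title{Approximate Controllability of a Stochastic Hemivariational Control Problem: a Counterexample, and Short Proofs under a Solvability or H\"older Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kumbhakar, Deeksha and Pandey state that a stochastic evolution inclusion in a Hilbert space, with integrably bounded multivalued drift and diffusion and an invertible control operator, is approximately controllable in the filtration of the noise. We show that this statement is false: their hypotheses allow a single-valued $\frac12$-H\"older diffusion for which no control has a solution. Under the same hypotheses, a computation of a few lines shows that an explicit control steers every solution it has close to the target. Their conclusion therefore holds whenever solutions exist and can be continued. Without assuming solvability, we also prove it when the diffusion has a selection that is uniformly H\"older continuous in the state with exponent greater than $\frac12$. The proofs use no compactness of the semigroup, no Gramian and no fixed point theorem. We finish with an application to a stochastic heat equation.
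\end{abstract}

\end{frontmatter}

\section{Introduction}

A control system is approximately controllable if its state can be brought arbitrarily close to any prescribed target. This is the natural notion for stochastic systems, since a square integrable control in the drift cannot in general reach a random target exactly \cite{LZ}. When the system also contains a nonsmooth law, such as that of a thermostat, its dynamics take the form of a hemivariational inequality. We consider the problem
\begin{equation}\label{HV1}
\begin{cases}
\big\langle -q'(t)+Aq(t)+Bu(t)+\sigma(t)\frac{dW(t)}{dt},\xi\big\rangle+F^0(t,q(t);\xi)\ge0,\quad \xi\in X,\\
\sigma(t)\in\Sigma(t,q(t)),\quad t\in I=[0,a],\qquad q(0)=x_0.
\end{cases}
\end{equation}
Here $X$ and $U$ are real separable Hilbert spaces, $A$ generates a strongly continuous semigroup $T(t)$ on $X$, and $B\in\mathcal L(U,X)$. Further, $W$ is a $Q$-Wiener process, $\Sigma$ is a multimap, and $F^0$ is the Clarke directional derivative of $F(t,\cdot)$. Controls and solutions are adapted to the filtration generated by $W$.

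The problem is \emph{approximately controllable} if, for all $x_0\in X$, $z\in L^2_{\mathcal F_a}(\Omega,X)$ and $\epsilon>0$, there are a control $u\in\LF(I,U)$ and a corresponding solution $q$ with
\begin{equation}
\E\norm{q(a)-z}^2<\epsilon.
\end{equation}

For linear equations with invertible $B$ this property is known; see L\"u and Zhang \cite[Section 3.2]{LZ}. Stochastic inclusions of Clarke subdifferential type were studied by fixed point methods in \cite{LiLu,LLB}. Kumbhakar, Deeksha and Pandey \cite[Theorem 4.1]{KDP} state that the inclusion associated with \eqref{HV1} is approximately controllable if $T(t)$ is compact for $t>0$ and Hypotheses ($\mathcal T$), (B), ($\sigma$) and (G1)--(G3) of Section 3 hold. Their argument combines a regularized Gramian, compactness of convolution operators and a multivalued fixed point theorem.

\emph{That theorem cannot be proved as stated, because it is false.} Theorem \ref{counter} gives data that satisfy all its hypotheses and for which no control has a solution. Such data exist whenever $\dim X\ge2$ and $Q$ has infinite rank. We therefore prove corrected versions. Under the hypotheses of \cite{KDP}, with compactness omitted, we obtain the following.
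\begin{itemize}
\item[(a)] An explicit control steers every solution it has close to the target. Hence the theorem holds if solutions exist and can be continued (Theorem \ref{steer}). The proof is one identity and one estimate.
\item[(b)] The theorem holds, with no solvability assumption, if $\Sigma$ has a selection that is $\alpha$-H\"older in the state, uniformly in time, with $\alpha>\frac12$ (Theorem \ref{holder}). The proof sums a geometric series. The counterexample has $\alpha=\frac12$, so the range of exponents is optimal in this generality.
\item[(c)] With no additional hypothesis, the theorem holds if an arbitrarily small mean square error is allowed in the argument of $\Sigma$ (Corollary \ref{relaxed}).
\end{itemize}

Several of the ideas come from earlier work. Bashirov and Ghahramanlou \cite{BG1,BG2} avoid fixed point theorems by steering on a short final interval, and (a) is their device applied to the present problem. Absorbing a drift into the control is classical; compare Naito \cite{Naito}. Strong damping as a remedy for a H\"older diffusion, together with the condition $\alpha>\frac12$, appears in the work of Kulik and Scheutzow \cite{KS} on weak uniqueness for delay equations. In (b) we instead sum infinitely many damping terms into one admissible control, and so construct a solution adapted to $W$.

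Continuous diffusion coefficients without strong solutions go back to Barlow \cite{Barlow}. Our coefficient is a rough Brownian vector field of the kind studied by Le Jan and Raimond \cite{LJR}, and we compare two strongly correlated copies of the noise in the manner of Tsirelson \cite{Tsirelson}. What has to be added here is that no square integrable adapted drift restores solvability.

The remaining sections are arranged as follows.
\begin{itemize}
\item[(1)] Section 2 fixes the notation and collects standard facts.
\item[(2)] Section 3 defines solutions and lists the hypotheses.
\item[(3)] Section 4 proves (a)--(c) and gives the counterexample.
\item[(4)] Section 5 treats a heat equation with a thermostat.
\item[(5)] Section 6 is an appendix that proves two routine lemmas.
\end{itemize}

\section{Preliminaries}

\subsection{Some Basic Facts on Stochastic Calculus}

Our reference for this subsection is \cite[Chapters 3 and 4]{DZ}. Let $W$ be a Wiener process in a separable Hilbert space $\mathcal K$, with trace class covariance $Q$, on a complete probability space $(\Omega,\mathcal F,P)$. As in \cite[Section 2.1]{KDP}, $\mathbb F=\{\mathcal F_t\}_{t\in I}$ is the completed natural filtration of $W$. We write $\HS$ for the Hilbert--Schmidt operators from $Q^{1/2}\mathcal K$ to $X$, and $\norm{y}_2=(\E\norm{y}^2)^{1/2}$.

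For a separable Hilbert space $V$, let $\LF(I,V)$ be the space of predictable square integrable $V$-valued processes. Let $\CF=C_{\mathbb F}(I,L^2(\Omega,X))$ be the Banach space of adapted mean square continuous processes, with norm $\norm{q}_{\CF}=\sup_{t\in I}\norm{q(t)}_2$. We always take predictable versions of its elements.

For $\lambda\ge0$ put
\[
\Psi f(t)=\int_0^tT(t-s)f(s)\,ds,\qquad
\Xi_\lambda\sigma(t)=\int_0^te^{-\lambda(t-s)}T(t-s)\sigma(s)\,dW(s),
\]
and $\Xi=\Xi_0$. The operators $\Psi:\LF(I,X)\to\CF$ and $\Xi_\lambda:\LF(I,\HS)\to\CF$ are bounded, and $\Psi f$ has continuous paths. With $M=\sup_{t\in I}\norm{T(t)}$, the It\^o isometry gives
\begin{equation}\label{iso}
\norm{\Xi_\lambda\sigma(t)}_2^2\le M^2\int_0^te^{-2\lambda(t-s)}\norm{\sigma(s)}_2^2\,ds.
\end{equation}
Since $\lambda\int_s^te^{-\lambda(r-s)}dr=1-e^{-\lambda(t-s)}$, the stochastic Fubini theorem gives
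\begin{equation}\label{damp}
\Xi_\lambda\sigma=\Xi\sigma-\lambda\Psi\Xi_\lambda\sigma.
\end{equation}

The next lemma is needed only because solutions are required to have continuous paths. It is proved in the Appendix.

\begin{lemma}\label{paths}
If $\sigma\in\LF(I,\HS)$ and $\norm{\sigma(t)}^2\le\zeta(t)$ almost everywhere for a deterministic $\zeta\in L^1(I,\R^+)$, then $\Xi\sigma$ has a continuous modification.
\end{lemma}

\subsection{Multivalued Maps}

For a multimap $\Gamma:I\times X\multimap V$ and $q\in\CF$, put $\norm{\Gamma(t,x)}=\sup\{\norm{y}:y\in\Gamma(t,x)\}$ and
\[
S_\Gamma(q)=\{f\in\LF(I,V): f(t)\in\Gamma(t,q(t))\quad dt\otimes P\text{-a.e.}\}.
\]
The graph of $\Gamma(t,\cdot)$ is \emph{strongly-weakly closed} if $x_n\to x$, $y_n\rightharpoonup y$ and $y_n\in\Gamma(t,x_n)$ imply $y\in\Gamma(t,x)$. The following standard fact is also proved in the Appendix.

\begin{lemma}\label{select}
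Let $\Gamma$ have nonempty closed convex values, and let $\Gamma(\cdot,x)$ have a measurable selection for each $x$. Suppose that for a.a.\ $t$ the graph of $\Gamma(t,\cdot)$ is strongly-weakly closed and $\sup_x\norm{\Gamma(t,x)}^2\le m(t)$, where $m\in L^1(I,\R^+)$. Then $S_\Gamma(q)\neq\emptyset$ for every $q\in\CF$.
\end{lemma}

\subsection{Nonsmooth Analysis}

For a locally Lipschitz function $F:X\to\R$, set
\begin{align*}
F^0(x;\xi)&=\limsup_{y\to x,\ r\downarrow0}\frac{F(y+r\xi)-F(y)}{r},\\
\partial F(x)&=\{g\in X:\langle g,\xi\rangle\le F^0(x;\xi)\text{ for all }\xi\in X\}.
\end{align*}
The multimap $\partial F$ has nonempty, convex, weakly compact values and a strongly-weakly closed graph \cite[Section 2.1]{Clarke}. If $F(t,x)$ is measurable in $t$ and locally Lipschitz in $x$, then $\partial F(\cdot,x)$ is measurable \cite[Proposition 3.44]{MOS}.

\section{Concepts of Solutions}

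Following \cite{KDP}, we study \eqref{HV1} through the inclusion
\begin{equation}\label{HV2}
dq\in[Aq+Bu+G(t,q)]\,dt+\Sigma(t,q)\,dW,\qquad q(0)=x_0,
\end{equation}
where $G:I\times X\multimap X$ and $\Sigma:I\times X\multimap\HS$.

\begin{definition}
A process $q\in\CF$ with continuous paths is a \emph{mild solution} of \eqref{HV2} for the control $u\in\LF(I,U)$ if
\begin{equation}\label{mild}
q=T(\cdot)x_0+\Psi(Bu+g)+\Xi\sigma
\end{equation}
for some $g\in S_G(q)$ and $\sigma\in S_\Sigma(q)$. Mild solutions on $[0,\tau]$ are defined in the same way.
\end{definition}

By the stochastic Fubini theorem (see \cite[Chapter 6]{DZ}), \eqref{mild} implies that for $\xi\in D(A^*)$ and $t\in I$, almost surely,
\begin{equation}\label{weak}
\langle q(t)-x_0,\xi\rangle=\int_0^t\big(\langle q,A^*\xi\rangle+\langle Bu,\xi\rangle+\langle g,\xi\rangle\big)ds+\Big\langle\int_0^t\sigma\,dW,\xi\Big\rangle.
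\end{equation}

\begin{definition}
A process $q\in\CF$ with continuous paths is a \emph{weak solution} of \eqref{HV1} if, for some $\sigma\in S_\Sigma(q)$, it satisfies \eqref{weak} with $\le$ in place of $=$ and $F^0(s,q(s);\xi)$ in place of $\langle g,\xi\rangle$.
\end{definition}

If $G=\partial F$, every mild solution of \eqref{HV2} is a weak solution of \eqref{HV1}, by the definition of $\partial F$. Approximate controllability thus passes from \eqref{HV2} to \eqref{HV1}.

The hypotheses of \cite{KDP} are the following, together with the compactness of $T(t)$ for $t>0$, which we do not need.
\begin{itemize}
\item[($\mathcal T$)] $A$ generates a strongly continuous semigroup, and $\norm{T(t)}\le M$ on $I$.
\item[(B)] $B\in\mathcal L(U,X)$ is invertible.
\item[($\sigma$)] $\Sigma$ has nonempty, closed, bounded, convex values, and
\begin{itemize}
\item[($\sigma$1)] $\Sigma(\cdot,x)$ has a measurable selection for each $x$;
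\item[($\sigma$2)] the graph of $\Sigma(t,\cdot)$ is weakly sequentially closed for a.a.\ $t$;
\item[($\sigma$3)] $\norm{\Sigma(t,x)}^2\le\zeta(t)$ for a.a.\ $t$ and all $x$, where $\zeta\in L^1(I,\R^+)$.
\end{itemize}
\item[(G1)] $G$ has nonempty, convex, weakly compact values, and $G(\cdot,x)$ is measurable for each $x$.
\item[(G2)] The graph of $G(t,\cdot)$ is strongly-weakly closed for a.a.\ $t$.
\item[(G3)] $\norm{G(t,x)}^2\le\eta(t)$ for a.a.\ $t$ and all $x$, where $\eta\in L^1(I,\R^+)$.
\end{itemize}

\begin{remark}
In \cite{KDP}, (G3) is displayed without the square. The square is present both in the hypothesis on $\partial F$ from which (G3) is derived there and in the proof of the main theorem. Without it $S_G(q)$ can be empty, as $G(t,x)=\{t^{-1/2}\}$ on $X=\R$ shows.
\end{remark}

\begin{remark}
By (G1) and the Kuratowski--Ryll-Nardzewski theorem, $G(\cdot,x)$ has a measurable selection. So Lemma \ref{select} applies to $G$ under (G1)--(G3). It also applies to $\Sigma$ under ($\sigma$).
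\end{remark}

Either one of the next two conditions repairs the theorem.
\begin{itemize}
\item[(E)] For every $x_0$, every control and every $\tau\in[0,a)$, each mild solution on $[0,\tau]$ extends to a mild solution on $I$. For $\tau=0$ this means that a solution exists.
\item[(H)] There are $\alpha\in(\frac12,1]$, $L>0$ and a map $\Theta:I\times X\to\HS$, measurable in $t$, such that for a.a.\ $t$ and all $x,y\in X$,
\[
\Theta(t,x)\in\Sigma(t,x),\qquad\norm{\Theta(t,x)-\Theta(t,y)}\le L\norm{x-y}^\alpha.
\]
\end{itemize}

\section{Approximate Controllability Results}

We wait until a time $\tau$ close to $a$ and then steer to the best available prediction of the target. The nonlinear terms have too little time left to matter.

\begin{theorem}\label{steer}
Assume ($\mathcal T$), (B), ($\sigma$3) and (G3). Let $z\in L^2_{\mathcal F_a}(\Omega,X)$, $\tau\in[0,a)$, $h=a-\tau$ and $z_\tau=\E[z\mid\mathcal F_\tau]$. Every mild solution $q$ of \eqref{HV2} whose control satisfies
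\begin{equation}\label{control}
u(t)=h^{-1}B^{-1}T(t-\tau)\big(z_\tau-q(\tau)\big),\qquad\tau<t\le a,
\end{equation}
obeys
\begin{equation}\label{error}
\norm{q(a)-z}_2\le\norm{T(h)z_\tau-z}_2+M\Big(h\int_\tau^a\eta\,ds\Big)^{1/2}+M\Big(\int_\tau^a\zeta\,ds\Big)^{1/2},
\end{equation}
and the right side tends to $0$ as $\tau\uparrow a$. If (E) also holds, then \eqref{HV2} is approximately controllable in $I$.
\end{theorem}

\begin{proof}
Since $T(a-s)T(s-\tau)=T(h)$, we have $\int_\tau^aT(a-s)Bu(s)\,ds=T(h)(z_\tau-q(\tau))$. Restarting \eqref{mild} at time $\tau$ therefore gives
\[
q(a)=T(h)z_\tau+\int_\tau^aT(a-s)g(s)\,ds+\int_\tau^aT(a-s)\sigma(s)\,dW(s).
\]
The Cauchy--Schwarz inequality and the It\^o isometry yield \eqref{error}. As $W$ is continuous, $\mathcal F_a$ is generated by the $\mathcal F_\tau$ with $\tau<a$. So martingale convergence and dominated convergence give
\[
\norm{T(h)z_\tau-z}_2\le M\norm{z_\tau-z}_2+\norm{T(h)z-z}_2\to0.
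\]
The other two terms tend to $0$ because $\eta$ and $\zeta$ are integrable.

Under (E), take a solution on $[0,\tau]$ with $u=0$. Formula \eqref{control} is $\mathcal F_\tau$-measurable and square integrable, so it extends $u$ to an admissible control. Continue the solution with this control and apply \eqref{error}.
\end{proof}

We next use the control to produce the solution as well. The construction is a Picard iteration in which each correction is damped, and the control supplies the damping.

\begin{theorem}\label{holder}
Assume ($\mathcal T$), (B), ($\sigma$3), (G1)--(G3) and (H). Then \eqref{HV2} is approximately controllable in $I$.
\end{theorem}

\begin{proof}
Fix $x_0$, $z$ and $r>0$, and put $r_n=2^{-n}r$.

\medskip\noindent\textbf{(STEP-I)} Apply Theorem \ref{steer} to the linear problem with $G=\{0\}$ and $\Sigma=\{0\}$, for which (E) is trivial. It gives $w\in\LF(I,U)$ such that $q_0=T(\cdot)x_0+\Psi Bw$ satisfies $\norm{q_0(a)-z}_2<r$.

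\medskip\noindent\textbf{(STEP-II)} Put $\sigma_{-1}=0$ and, for $n\ge0$,
\[
\sigma_n=\Theta(\cdot,q_n),\qquad d_n=\Xi_{\lambda_n}(\sigma_n-\sigma_{n-1}),\qquad q_{n+1}=q_n+d_n.
\]
We choose the numbers $\lambda_n>0$ so that $\norm{d_n}_{\CF}\le r_n$. For $n=0$, \eqref{iso} and ($\sigma$3) give, for any $\delta>0$,
\begin{equation}\label{first}
\norm{d_0}_{\CF}^2\le M^2\sup_{t\in I}\int_{(t-\delta)^+}^t\zeta\,ds+M^2e^{-2\lambda_0\delta}\int_0^a\zeta\,ds.
\end{equation}
This is at most $r^2$ if we take $\delta$ small and then $\lambda_0$ large. For $n\ge1$, (H) and Jensen's inequality give $\norm{\sigma_n(t)-\sigma_{n-1}(t)}_2\le Lr_{n-1}^\alpha$ for a.a.\ $t$. By \eqref{iso},
\[
\norm{d_n}_{\CF}^2\le\frac{M^2L^2r_{n-1}^{2\alpha}}{2\lambda_n}=r_n^2
\qquad\text{if we take}\quad\lambda_n=2M^2L^2r_{n-1}^{2\alpha-2}.
\]
Then $\lambda_nr_n=M^2L^2r_{n-1}^{2\alpha-1}$, which is summable because $\alpha>\frac12$. Hence both series
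\[
q=q_0+\sum_{n\ge0}d_n,\qquad v=\sum_{n\ge0}\lambda_nd_n
\]
converge in $\CF$, and $\norm{q-q_0}_{\CF}\le2r$.

\medskip\noindent\textbf{(STEP-III)} By \eqref{damp}, $d_n=\Xi(\sigma_n-\sigma_{n-1})-\Psi(\lambda_nd_n)$. By (H), $\sigma_n\to\sigma:=\Theta(\cdot,q)$ in $\LF(I,\HS)$. Summing over $n$ gives
\[
q=T(\cdot)x_0+\Psi(Bw-v)+\Xi\sigma,\qquad\sigma\in S_\Sigma(q).
\]
By Lemma \ref{paths} we may take $q$ continuous. Choose $g\in S_G(q)$ by Lemma \ref{select}, and set
\[
u=w-B^{-1}(v+g)\in\LF(I,U).
\]
Then \eqref{mild} holds and $\norm{q(a)-z}_2<3r$. As $r$ was arbitrary, the proof is complete.
\end{proof}

The first correction alone gives a result that needs neither (E) nor (H).

\begin{corollary}\label{relaxed}
Assume ($\mathcal T$), (B), ($\sigma$) and (G1)--(G3). For all $x_0\in X$, $z\in L^2_{\mathcal F_a}(\Omega,X)$ and $r>0$ there are $u\in\LF(I,U)$ and continuous processes $q,q_0\in\CF$ such that \eqref{mild} holds with $g\in S_G(q)$ and $\sigma\in S_\Sigma(q_0)$, and
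\[
\norm{q-q_0}_{\CF}\le r,\qquad\norm{q(a)-z}_2<2r.
\]
\end{corollary}

\begin{proof}
Take $q_0$ and $w$ from (STEP-I), and $\sigma\in S_\Sigma(q_0)$ from Lemma \ref{select}. Put $d_0=\Xi_{\lambda_0}\sigma$, with $\lambda_0$ chosen as after \eqref{first}, and $q=q_0+d_0$. Choose $g\in S_G(q)$ and set $u=w-B^{-1}(\lambda_0d_0+g)$. The claim follows from \eqref{damp} and Lemma \ref{paths}.
\end{proof}

We now show that one cannot in general take $q_0=q$ in Corollary \ref{relaxed}, omit (E) from the last assertion of Theorem \ref{steer}, or allow $\alpha=\frac12$ in Theorem \ref{holder}.

\begin{theorem}\label{counter}
Assume ($\mathcal T$), let $\dim X\ge2$, and let $Q$ have infinite rank. There is a map $\Theta:X\to\HS$ with
\[
\norm{\Theta(x)}^2=2,\qquad\norm{\Theta(x)-\Theta(x')}\le2\norm{x-x'}^{1/2},
\]
such that $\Sigma(t,x)=\{\Theta(x)\}$ satisfies ($\sigma$), while \eqref{HV2} has no mild solution for any choice of $B\in\mathcal L(U,X)$, $G$, $x_0\in X$ and $u\in\LF(I,U)$.
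\end{theorem}

\begin{proof}
\textbf{(STEP-I)} We construct $\Theta$. The Cauchy law $\nu(dk)=(2\pi)^{-1}(1+|k|^2)^{-3/2}dk$ on $\R^2$ has characteristic function $e^{-|y|}$. For $y\in\R^2$ let $\chi(y)\in L^2(\nu;\R^2)$ be the function $k\mapsto(\cos(k\cdot y),\sin(k\cdot y))$. Denote its coordinates in an orthonormal basis by $\chi_j(y)$, $j\in\mathbb N$. Then
\begin{equation}\label{kernel}
\sum_j\chi_j(y)\chi_j(y')=e^{-|y-y'|}.
\end{equation}
Index the positive eigenvalues of $Q$ as $\mu_{ij}$, with $i\in\{1,2\}$ and $j\in\mathbb N$, and let $e_{ij}$ be corresponding orthonormal eigenvectors. Then $W=\sum\sqrt{\mu_{ij}}\,\beta_{ij}e_{ij}$ with independent Brownian motions $\beta_{ij}$. Since $D(A^*)$ is dense, it contains orthonormal vectors $\xi_1,\xi_2$. Define
\[
\Pi x=(\langle x,\xi_1\rangle,\langle x,\xi_2\rangle),\qquad
\Theta(x)(\sqrt{\mu_{ij}}\,e_{ij})=\chi_j(\Pi x)\,\xi_i.
\]
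By \eqref{kernel}, $\norm{\Theta(x)}^2=2$ and
\[
\norm{\Theta(x)-\Theta(x')}^2=4\big(1-e^{-|\Pi x-\Pi x'|}\big)\le4|\Pi x-\Pi x'|.
\]
This gives the H\"older bound. It also shows that $\Theta$ maps weakly convergent sequences to norm convergent ones, so ($\sigma$) holds.

\medskip\noindent\textbf{(STEP-II)} Suppose that $q$ is a mild solution. By \eqref{weak}, $Y=\Pi q$ satisfies
\begin{equation}\label{planar}
dY_i=b_i\,dt+\sum_j\chi_j(Y)\,d\beta_{ij},\qquad Y(0)=\Pi x_0,
\end{equation}
where $b_i=\langle q,A^*\xi_i\rangle+\langle Bu+g,\xi_i\rangle$ belongs to $\LF(I,\R)$.

On a product space take an independent copy $W'$ of $W$. For $\delta>0$ put
\[
\rho=e^{-\delta},\qquad W^\delta=\rho W+\sqrt{1-\rho^2}\,W'.
\]
Both $W$ and $W^\delta$ are $Q$-Wiener processes for the filtration of $(W,W')$. Their coordinates satisfy $d[\beta_{ij},\beta^\delta_{kl}]=\rho\,dt$ if $(i,j)=(k,l)$, and $d[\beta_{ij},\beta^\delta_{kl}]=0$ otherwise.

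Because $\mathbb F$ is generated by $W$, the processes $Y$ and $b$ are nonanticipating measurable functionals of $W$. Let $Y^\delta$ and $b^\delta$ be the same functionals of $W^\delta$. The triple $(W^\delta,Y^\delta,b^\delta)$ has the law of $(W,Y,b)$, so it also satisfies \eqref{planar}. Hence $Z=Y-Y^\delta$ starts at $0$ and has drift $b-b^\delta$. By \eqref{kernel},
\begin{equation}\label{bracket}
d[Z_1]=d[Z_2]=2\big(1-e^{-\delta-|Z|}\big)dt,\qquad d[Z_1,Z_2]=0.
\end{equation}

Every square integrable functional $f$ of $W$ satisfies $\norm{f(W)-f(W^\delta)}_2\to0$ as $\delta\to0$. Indeed, this is clear for bounded continuous $f$ on $C(I,\mathcal K)$, such $f$ are dense, and $W^\delta$ has the law of $W$. Apply this to $Y(a)$ and to $b(t)$, and use dominated convergence in $t$ with the bound $\E|b(t)-b^\delta(t)|^2\le4\E|b(t)|^2$. As $\delta\to0$ we obtain
\begin{equation}\label{small}
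\E|Z(a)|^2\to0,\qquad\E\int_0^a|b-b^\delta|^2dt\to0,\qquad\sup_{t\in I}\norm{Z(t)}_2\le2\norm{q}_{\CF}.
\end{equation}

\medskip\noindent\textbf{(STEP-III)} On $\R^2$ let $\varphi(y)=(\delta^2+|y|^2)^{1/2}$ and $\psi(y)=\varphi(y)-\delta+|y|^2/4$. Then $\psi(0)=0$ and
\[
\psi(y)\le|y|+\frac{|y|^2}4,\qquad|\nabla\psi(y)|\le1+\frac{|y|}2,\qquad
\Delta\psi=\frac2\varphi-\frac{|y|^2}{\varphi^3}+1\ge\frac{1+\varphi}{\varphi}.
\]
Moreover $1-e^{-\delta-|y|}\ge1-e^{-\varphi}\ge\varphi/(1+\varphi)$. Consequently
\[
\big(1-e^{-\delta-|y|}\big)\Delta\psi(y)\ge1.
\]
Apply It\^o's formula to $\psi(Z)$, using \eqref{bracket}. The stochastic integral is a square integrable martingale, so taking expectations gives
\[
a\le\E\Big(|Z(a)|+\frac{|Z(a)|^2}{4}\Big)+\E\int_0^a\Big(1+\frac{|Z|}2\Big)|b-b^\delta|\,dt.
\]
By \eqref{small}, the right side tends to $0$ as $\delta\to0$. This contradicts $a>0$.
\end{proof}

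\begin{remark}
Take $U=X$, $B$ the identity, $F=0$ and $G=\{0\}$. Let $A=0$ on $X=\R^2$, or let $A$ be the Dirichlet Laplacian on $X=L^2(0,\pi)$. Then $T(t)$ is compact for $t>0$. With $Q$ and $\Sigma$ as in Theorem \ref{counter}, every hypothesis of \cite[Theorem 4.1]{KDP} holds, and its conclusion fails for every target. Problem \eqref{HV1} has no weak solution either, since testing with $\pm\xi$ gives \eqref{weak}, which is all the proof used.
\end{remark}

\begin{remark}
The argument in \cite{KDP} breaks down in two places. First, the control in \cite[(4.2)--(4.3)]{KDP} depends on the noise up to time $a$, so it need not be adapted. (For linear systems, L\"u and Wang \cite{LW} convert such controls into adapted ones with the help of a second control in the diffusion.) Second, compactness of $T(t)$ in $X$ does not give the compactness in $\CF$ asserted in \cite[Lemma 6.5]{KDP}. For $X=\R$, $A=0$, a real Brownian motion $W$ and $\sigma_n(t)=\sin(n\pi t/a)$, the variables $\Xi\sigma_n(a)$ are orthogonal and all have variance $a/2$.
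\end{remark}

\begin{remark}
Theorem \ref{counter} concerns solutions adapted to $W$, which is the setting of \cite{KDP}. We do not decide whether the hypotheses of \cite{KDP} suffice when the filtration may be enlarged. Nor do we claim that the exponent $\frac12$ is sharp when $\dim X=1$ or $Q$ has finite rank.
\end{remark}

\section{Application}

Consider a rod $(0,\pi)$ whose temperature $y$ is pushed towards an interval $[s_1,s_2]$ by a thermostat of limited power. For $c_1,c_2\ge0$ put $\Phi(s)=c_1(s_1-s)^++c_2(s-s_2)^+$. With a real Brownian motion $W$, the model is
\begin{equation}\label{heat}
\begin{cases}
dy=(\partial_{\theta\theta}y+f+u)\,dt+\sigma\,dW,& t\in I,\ \theta\in(0,\pi),\\
-f\in\partial\Phi(y),\qquad\gamma_1(y)\le\sigma\le\gamma_2(y),\\
y(t,0)=y(t,\pi)=0,\qquad y(0,\cdot)=x_0.
\end{cases}
\end{equation}
We assume that $\gamma_1,\gamma_2:\R\to\R$ are bounded Borel functions, and that $\gamma_1\le\gamma\le\gamma_2$ for a function $\gamma$ with $|\gamma(s)-\gamma(s')|\le c|s-s'|^\alpha$ and $\frac12<\alpha\le1$. One example is $\gamma_1(s)=\gamma_2(s)=\min\{|s|^{2/3},1\}$.

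Take $X=U=L^2(0,\pi)$, let $B$ be the identity, and let $A$ be the Dirichlet Laplacian. Then ($\mathcal T$) and (B) hold, and $\HS=X$. The functional $F(x)=-\int_0^\pi\Phi(x(\theta))\,d\theta$ is concave and globally Lipschitz, and
\[
\partial F(x)=\{f\in X:-f(\theta)\in\partial\Phi(x(\theta))\text{ a.e.}\}.
\]
So $G=\partial F$ satisfies (G1)--(G3). The multimap
\[
\Sigma(x)=\{\sigma\in X:\gamma_1\circ x\le\sigma\le\gamma_2\circ x\text{ a.e.}\}
\]
satisfies ($\sigma$3). Its selection $\Theta(x)=\gamma\circ x$ satisfies (H), because H\"older's inequality gives
\[
\norm{\Theta(x)-\Theta(x')}^2\le c^2\int_0^\pi|x-x'|^{2\alpha}d\theta\le c^2\pi^{1-\alpha}\norm{x-x'}^{2\alpha}.
\]
By Theorem \ref{holder}, the system \eqref{heat} is approximately controllable in $I$.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{paths}]
We use the factorization method of Da Prato, Kwapie\'n and Zabczyk \cite{DKZ}, with time measured by the strictly increasing function $\kappa_t=t+\int_0^t\zeta\,ds$. Let $N$ be a measurable version of
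\[
N(r)=\int_0^r(\kappa_r-\kappa_s)^{-1/3}T(r-s)\sigma(s)\,dW(s).
\]
We have
\begin{equation}\label{clock}
\int_0^r(\kappa_r-\kappa_s)^{-2/3}\zeta(s)\,ds\le\int_0^r(\kappa_r-\kappa_s)^{-2/3}d\kappa_s\le3\kappa_a^{1/3}.
\end{equation}
So the Burkholder--Davis--Gundy inequality gives $\sup_r\E\norm{N(r)}^4<\infty$, and $N\in L^4(I,d\kappa;X)$ almost surely. Define
\[
Ry(t)=\int_0^t(\kappa_t-\kappa_r)^{-2/3}T(t-r)y(r)\,d\kappa_r.
\]
For $s<t$ we have $\int_s^t(\kappa_t-\kappa_r)^{-2/3}(\kappa_r-\kappa_s)^{-1/3}d\kappa_r=2\pi/\sqrt3$. The stochastic Fubini theorem, which applies by \eqref{clock}, therefore gives $\Xi\sigma(t)=\frac{\sqrt3}{2\pi}RN(t)$ almost surely for each $t$.

It remains to see that $Ry$ is continuous for every $y\in L^4(I,d\kappa;X)$. Since $\frac23\cdot\frac43<1$, H\"older's inequality gives $\sup_t\norm{Ry(t)}\le C\norm{y}_{L^4(d\kappa)}$. By density we may thus assume that $y$ is continuous. In that case the substitution $\kappa_r=\vartheta\kappa_t$, $0\le\vartheta\le1$, and dominated convergence give the claim.
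\end{proof}

\begin{proof}[Proof of Lemma \ref{select}]
Let $\{x_j\}$ be dense in $X$, and let $\phi_j$ be a Borel function with $\phi_j(t)\in\Gamma(t,x_j)$ for a.a.\ $t$. Let $j_n(t,\omega)$ be the least $j$ with $\norm{q(t,\omega)-x_j}<1/n$, and put $f_n(t,\omega)=\phi_{j_n(t,\omega)}(t)$. These processes are predictable and satisfy $\norm{f_n}^2\le m$ almost everywhere. By weak compactness and Mazur's lemma, there are $\bar f_n\in\operatorname{conv}\{f_k:k\ge n\}$ converging almost everywhere to some $f\in\LF(I,V)$.

Fix $(t,\omega)$ outside the exceptional null sets, and suppose that $f\notin\Gamma(t,q)$ at this point. Choose $y\in V$ and $c\in\R$ with
\[
\langle f,y\rangle>c>\sup\{\langle g,y\rangle:g\in\Gamma(t,q)\}.
\]
Then $\langle f_k,y\rangle>c$ for infinitely many $k$. A subsequence of these bounded vectors converges weakly to some $g$ with $\langle g,y\rangle\ge c$. But $f_k\in\Gamma(t,x_{j_k})$ and $x_{j_k}\to q$, so $g\in\Gamma(t,q)$. This contradiction shows that $f\in S_\Gamma(q)$.
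\end{proof}

\end{document}
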